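# Sharp Limits on Simple Discontinuation Rules: An Application to Relapse-Based Treatment Guidelines

Claude

*Autonomous unpublished manuscript*

## Abstract

Negoescu, Bimpikis, Brandeau and Iancu found by simulation that a simple guideline for multiple sclerosis, which stops treatment after two relapses in a year, can come close to their adaptive policy. We ask how far any guideline of this kind can be improved. We consider rules that discontinue permanently and justify each discontinuation by at most $k$ adverse events, together with any conditions on timing and on the absence of other events. Events are Poisson, and at each severity grade they are between $1$ and $\rho$ times as frequent in non-responders as in responders. We prove that a rule keeping a fraction $s$ of responders on treatment at a given time also keeps at least $s^{\rho^k}$ of non-responders. The exponent cannot be lowered. When responders progress no faster than non-responders, this gives a ceiling on the benefit of such rules that is exact for long horizons. With one severity grade and no progression, we also find how fast $k$ must grow with the horizon to match the best event-based rule. The main tool is an inequality for Poisson processes that contains Reimer's theorem on union-closed families as a special case.

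## 1 Introduction

Many drugs for chronic diseases help only some patients, and a physician learns who they are by watching for adverse events during treatment. Negoescu et al. (2017) model this as a continuous-time bandit and propose discontinuing when the probability of response falls below a threshold. Their policy carries the entire patient history forward through a posterior belief.

Clinical guidelines usually point to a few events instead. For multiple sclerosis (MS), Negoescu et al. study a consensus rule, based on Cohen et al. (2004), that stops interferon after two relapses in a year. In their simulation this rule is nearly efficient at intermediate willingness to pay, but falls behind at high willingness to pay.

This raises several questions. Could a better choice of windows, probation periods or exceptions close the gap? Does citing only two relapses impose a limit of its own? How many events must a guideline be allowed to cite?

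We answer these questions for rules that discontinue permanently on the basis of Poisson events. We assume that no grade of event is more frequent in responders, and that responders progress no faster than non-responders. Let $\rho>1$ be the largest ratio of non-responder to responder event rates. Our contributions are as follows.

- **A sharp retention bound.** For any rule citing at most $k$ events, the fractions of responders and non-responders retained at time $t$ satisfy $s_B(t)\ge s_G(t)^{\rho^k}$. The rule may be randomized, may change over time, and may require any number of other events to be absent (Theorem 1).

- **The price of simplicity.** We give an explicit ceiling on the benefit of these rules, which is attained in the limit of long horizons. At every discount rate, we determine exactly when such a rule can improve on never discontinuing (Theorem 2).

- **The number of events needed.** With one grade, no progression and discount rate $r\to0$, there are two critical sizes of $k$, both of order $\log(1/r)$. Below the first, regret is polynomially larger than that of the best event-based rule. Between them, it is larger by an explicit constant factor. From the second on, it is optimal to first order (Theorem 3).

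Appendix A sharpens the bound at finite times for deterministic two-event rules without absence conditions. Appendix B covers binary surveys and states the combinatorial consequence.

### 1.1 Relevant Literature

Unrestricted policies for two-type bandits with jumps are studied by Cohen & Solan (2013), Keller & Rady (2015) and Negoescu et al. (2017). The last paper evaluates three particular guidelines numerically. We bound a whole class of guidelines, and we do not use its threshold formula.

The closest statistical result in spirit is that of Hellman & Cover (1970), who bound the accuracy of finite-memory tests by a power of an extreme likelihood ratio. Our rules may use unlimited memory and a clock. Particular window rules are analyzed in the literature on scan statistics (Glaz et al. 2001). Lai (1998) shows that windows of logarithmic length suffice for efficient change detection.

The closest mathematical results concern the uniform measure on the Boolean cube. Traxler (2009) bounds the average sensitivity of a formula of density $\mu$, with at most $k$ literals per clause, by $2k\mu\log_2(1/\mu)$. Scheder & Tan (2013) sharpen this using the algorithm of Paturi et al. (1997). For rules without absence conditions, our Lemma 1 is a Poisson counterpart of Traxler's bound. Absence conditions, however, produce clauses of unbounded width. When only one event is cited they produce union-closed families, where the relevant result is the average set size theorem of Reimer (2003).

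Lemma 1 allows every $k$, unbounded width and arbitrary intensities. We are not aware of an earlier result that does so. Gendler (2025) extends two other results on union-closed families to biased measures.

Several ingredients are borrowed. Lemma 1 combines a search-tree count, familiar from the hitting set problem (Downey & Fellows 1999), with a consequence of the inequality of Harris (1960). It then averages in the manner of Paturi et al. Theorem 3 uses subsampling as in Katona et al. (1964) and random coverings as in Erdős & Spencer (1974). Appendix A rests on a continuum form of the counting argument of Moon & Moser (1962). Davies et al. (2025) and Zhang & Xu (2026) give related variance bounds for graphs.

## 2 Model Formulation

### 2.1 Model Framework

We use the model of Negoescu et al., with severity grades as in their Appendix B. A patient is a responder ($\theta=G$) with probability $p\in(0,1)$ and a non-responder ($\theta=B$) otherwise.

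On treatment, life events of grade $m$ arrive as independent Poisson processes with rates $\lambda_\theta(m)>0$, where $m$ ranges over a finite set $M$. An *event* is a pair $x=(t,m)$, and a *history* is a locally finite set of events. Write
$$\rho(x)=\rho(m)=\lambda_B(m)/\lambda_G(m),\qquad \rho=\max_{m}\rho(m).$$
Progression ends the problem. On treatment it arrives at rate $\eta_\theta\ge0$, independently of life events given $\theta$. Rewards are discounted at rate $r>0$, and we put $r_\theta=r+\eta_\theta$. Let $A_\theta$ be the expected total reward from treating type $\theta$ indefinitely, and let $A_0$ be that from the safe arm.

A *rule* is a measurable map $\tau$ from histories to $[0,\infty]$ such that whether $\tau\le t$ depends only on the events up to time $t$. The patient receives the full dose until $\tau$ and the safe arm afterwards. A randomized rule draws such a map independently at time $0$. The *retention curves* are
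$$s_\theta(t)=\mathbb P_\theta(\tau>t).$$
They give the fraction still on treatment among type-$\theta$ patients who have not progressed.

Treatment yields expected reward at rate $r_\theta A_\theta$ until discontinuation or progression. Type $\theta$ therefore earns $A_0+(A_\theta-A_0)x_\theta$, where
$$x_\theta=1-\mathbb E_\theta e^{-r_\theta\tau}=\int_0^\infty r_\theta e^{-r_\theta t}s_\theta(t)\,dt .$$
Perfect knowledge of the type would gain $p(A_G-A_0)$ over no treatment. The fraction of this gain that a rule obtains is
$$\Gamma(\tau)=x_G-c\,x_B,\qquad c=\frac{(1-p)(A_0-A_B)}{p(A_G-A_0)}. \tag{1}$$
We call $1-\Gamma$ the *regret*. Never discontinuing gives $\Gamma=1-c$.

**Definition.** Let $U$ be a history up to time $t$ on which $\tau\le t$. A set $R\subseteq U$ *justifies* the discontinuation if $\tau\le t$ on every history $W$ with $R\subseteq W\subseteq U$.

- For $k\ge1$, $\tau$ is a *$k$-event rule* if for every such $t$ and $U$ some justifying set has at most $k$ elements.
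- For $K\ge\rho$, $\tau$ has *strength at most $K$* if for every such $t$ and $U$ some justifying set satisfies $\prod_{x\in R}\rho(x)\le K$.

A randomized rule has either property if each of its realizations does. Every $k$-event rule has strength at most $\rho^k$.

### 2.2 Application to Treatment Guidelines

**Justification.** The physician can point to $k$ events such that erasing any of the others would not have kept the patient on the drug. The consensus rule is a two-event rule.

**Timing.** A rule may combine any number of criteria. Windows may vary with time on treatment, and criteria may expire after a probation period.

**Absence conditions.** "Two relapses following a relapse-free year" is a two-event criterion, because erasing other relapses leaves that year relapse-free.

**Severity.** Strength weighs events by how informative they are. "One severe or three mild relapses" has strength at most $\max\{\rho(\text{severe}),\rho(\text{mild})^3\}$.

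## 3 Analysis

We begin with an inequality for a single Poisson process. All proofs are in Appendix C. For a function $a$ and a finite set $U$, write $a(U)=\sum_{x\in U}a(x)$.

**Lemma 1.** *Let $\omega$ be a Poisson process with finite atomless intensity $\nu$ on a Borel subset $X$ of a Euclidean space. Let $a:X\to[0,1]$ be measurable, and let $\mathcal A$ be a measurable family of finite subsets of $X$ with $\mathbb P(\omega\in\mathcal A)>0$. Suppose that every finite $U\notin\mathcal A$ has a subset $R$ with $a(R)\le1$ such that no $W$ with $R\subseteq W\subseteq U$ lies in $\mathcal A$. Then*
$$\mathbb E[a(\omega)]-\mathbb E[a(\omega)\mid\omega\in\mathcal A]\le-\log\mathbb P(\omega\in\mathcal A). \tag{2}$$

We apply the lemma to the histories on which treatment continues. The right side is then the cumulative hazard of discontinuation, and the left side measures how fast that hazard grows as events become more frequent. From now on we impose the following.

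**Assumption 1.** *$A_B<A_0<A_G$, $\ \eta_G\le\eta_B$, $\ \rho(m)\ge1$ for all $m$, and $\rho>1$.*

**Theorem 1.** *(i) Every rule of strength at most $K$ satisfies*
$$s_B(t)\ge s_G(t)^K\quad\text{for all }t\ge0,\qquad\text{and}\qquad x_B\ge x_G^K. \tag{3}$$
*In particular, (3) holds with $K=\rho^k$ for every $k$-event rule.*

*(ii) For every $k\ge1$ and $y\in(0,1)$, there are $k$-event rules whose retention curves $(s_G,s_B)$ are eventually constant, at values arbitrarily close to $(y,y^{\rho^k})$.*

It is instructive to compare (3) with a simpler bound. A responder's history is a random thinning of a non-responder's, and a justifying set survives the thinning with probability at least $1/K$. This gives $1-s_G\ge(1-s_B)/K$. For $K=4$, that bound would allow a rule to remove every non-responder while keeping 75% of responders. By Theorem 1, removing just 90% of non-responders already loses more than 43% of responders.

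The next result converts (3) into a bound on benefit. Define
$$\Phi(K,c)=\max_{0\le y\le1}\,(y-cy^K)=\begin{cases}1-c,& cK\le1,\\[2pt] (1-1/K)\,(cK)^{-1/(K-1)},& cK>1.\end{cases}$$

**Theorem 2.** *(i) Every $k$-event rule satisfies $\Gamma\le\Phi(\rho^k,c)\le1-\min\{c,\rho^{-k}\}$.*

*(ii) Some $k$-event rule does strictly better than never discontinuing if and only if $c\rho^k>1$.*

*(iii) Fix $k$, $c$ and the event rates, and let $r_G,r_B\to0$. The supremum of $\Gamma$ over $k$-event rules tends to $\Phi(\rho^k,c)$, while its supremum over all rules tends to $1$.*

Thus a fixed $k$ leaves a fixed share of the benefit unrealized, however long the patient can be observed. We now let $k$ grow with the horizon. With a single grade, put
$$I=\lambda_B\log\rho-\lambda_B+\lambda_G,\qquad \kappa_1=\frac1{\log\rho},\qquad \kappa_2=\frac{\lambda_B-\lambda_G}{I},$$
$$E(\kappa,t)=\int_0^\kappa\log\max\Big\{1,\ \rho-\frac{u}{\lambda_Gt}\Big\}\,du .$$
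As $t$ runs over $(0,\infty)$, $E(\kappa,t)$ increases strictly and continuously from $0$ to $\kappa\log\rho$. For $\kappa>\kappa_1$, let $t(\kappa)$ be the solution of $E(\kappa,t)=1$.

Direct integration gives $E(\kappa,t)=tI$ if $\kappa\ge(\lambda_B-\lambda_G)t$, and $E(\kappa,t)<tI$ otherwise. In particular $E(\kappa_2,1/I)=1$, so $\kappa_1<\kappa_2$.

Let $\mathcal R_k$ be the infimum of regret over $k$-event rules, and let $\mathcal R_\infty$ be the infimum over all rules.

**Theorem 3.** *Suppose there is one grade and $\eta_G=\eta_B=0$. Fix $c$ and the event rates. Let $r\to0$ with $k/\log(1/r)\to\kappa\in(0,\infty)$. Then $\mathcal R_\infty\sim (c/I)\,r\log(1/r)$, and:*

1. *if $\kappa\le\kappa_1$, then $\mathcal R_k=r^{\kappa\log\rho+o(1)}$;*
2. *if $\kappa_1<\kappa<\kappa_2$, then $\mathcal R_k/\mathcal R_\infty\to I\,t(\kappa)\in(1,\infty)$;*
3. *if $\kappa\ge\kappa_2$, then $\mathcal R_k/\mathcal R_\infty\to1$.*

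The asymptotic form of $\mathcal R_\infty$ is the classical one from sequential testing and serves as the benchmark. An efficient rule treats a non-responder for about $\log(1/r)/I$ units of time. The critical size $\kappa_2\log(1/r)$ is the expected *excess* of that patient's events over a responder's during this period. A rule must be able to cite that many events, and to first order it needs no more.

## 4 Case Study: Multiple Sclerosis

Negoescu et al. use relapse rates of about $\lambda_B=1$ and $\lambda_G=0.5$ per year, with severity carrying no information. Taking $\rho=2$ gives the following limits.

| Relapses cited, $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Most responders retained once 90% of non-responders are removed | 31.6% | 56.2% | 75.0% | 86.6% |
| Ceiling on $\Gamma$ when $c=1$ | 0.25 | 0.47 | 0.65 | 0.78 |
| Can improve on never discontinuing exactly when | $c>1/2$ | $c>1/4$ | $c>1/8$ | $c>1/16$ |

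Small $c$ means that the benefit to responders is valued highly relative to the cost of treating non-responders. Once $c\le1/4$, no redesign of a two-relapse guideline improves on continuing treatment for everyone. This agrees with the finding of Negoescu et al. that continued treatment overtakes the consensus rule at high willingness to pay. Their simulation has several disease stages, so the agreement is qualitative.

The two constants in Theorem 3 are $\kappa_1\approx1.44$ and $\kappa_2\approx2.59$.

## 5 Conclusions, Limitations, and Future Directions

Under Assumption 1, the single number $\rho^k$ determines what $k$-event guidelines can achieve over long horizons. Randomization, changing windows and absence conditions do not move this limit.

**Finite horizons.** The ceiling $\Phi$ holds at every discount rate. When $c\rho^k>1$, however, we prove it tight only as $r_G,r_B\to0$, and it may be loose at MS discount and progression rates. Appendix A gives a sharper finite-time bound for a subclass of two-event rules. We leave the general finite-time frontier open.

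**Other information and actions.** Our rules do not use continuous day-to-day measurements, fractional doses or restarts. The binary surveys of Appendix B capture part of the day-to-day channel.

**Practicality.** The rules that attain Theorem 3 use long, randomly generated lists of criteria. They show that the lower bound is tight and are not proposed for clinical use.

# Appendices

## A Two-Event Rules at a Fixed Time

Assume a single grade. A deterministic rule is a *pair rule* if, for every $t$, it has stopped by time $t$ on $U$ exactly when it has done so on some subset of $U$ with at most two elements. The consensus rule is an example. For $q>0$, let
$$\psi_q(u)=e^{-u}(1+u/q)^q .$$

**Theorem 4.** *For every pair rule and all $t,q>0$, if $s_G(t)\ge\psi_q(\lambda_Gt)$, then $s_B(t)\ge\psi_q(\lambda_Bt)$. For integer $q$, both are equalities for the rule that divides $[0,t]$ into $q$ equal periods and stops at the second event within any one period.*

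So fixed calendar periods are optimal among pair rules at time $t$, for the level of responder retention they achieve.

Sliding windows can come close. Measuring time in years, the consensus rule continues exactly when all gaps between relapses exceed one year, so
$$s_\theta(t)=e^{-\lambda_\theta t}\sum_{n\ge0}\frac{\lambda_\theta^n\,(t-n+1)_+^n}{n!}.$$
At ten years and the rates of Section 4, it retains about 23.9% of responders and 1.48% of non-responders. Taking $q=5.566$ shows that any pair rule retaining as many responders retains at least 1.38% of non-responders. By this measure, changing the pattern of the two relapses leaves little to gain.

## B Binary Surveys and Union-Closed Families

Suppose surveys are held at fixed times, finitely many in any bounded interval. Each is flagged with probability $f_\theta$, independently of everything else given $\theta$, where $0<f_G\le f_B<1$.

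Represent each survey by its own interval carrying Poisson mass $-\log(1-f_\theta)$, and flag the survey when that interval contains a point. To cite a flagged survey, cite any one point of its interval. The proof of Theorem 1(i) then applies unchanged, with a flagged survey counted as an event of ratio $\log(1-f_B)/\log(1-f_G)$ and with this ratio included in the maximum defining $\rho$.

The same representation gives a statement about the Boolean cube.

**Corollary 1.** *Let $\mathcal F\ne\emptyset$ be the family of subsets of $\{1,\dots,n\}$ satisfying a CNF formula with at most $k\ge1$ negated variables per clause and any number of unnegated ones. Let $S$ contain each $i$ independently with probability $p_i\in(0,1)$. Then*
$$\sum_{i=1}^n\Big(1-\frac{\mathbb P(i\in S\mid S\in\mathcal F)}{p_i}\Big)\log\frac1{1-p_i}\ \le\ k\log\frac1{\mathbb P(S\in\mathcal F)} .$$
*Every nonempty union-closed family satisfies the hypothesis with $k=1$.*

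For $k=1$ and $p_i=1/2$, this says that the average size of a member of $\mathcal F$ is at least $\tfrac12\log_2|\mathcal F|$, which is Reimer's theorem.

## C Proofs

For a finite atomless measure $\nu$ on $X$, define a measure $dU$ on finite subsets by
$$\int f(U)\,dU=\sum_{n\ge0}\frac1{n!}\int f(\{x_1,\dots,x_n\})\,d\nu^n .$$
The Poisson law with intensity $\nu$ is $e^{-\nu(X)}dU$. Expanding both sides shows that, for $f\ge0$,
$$\int\sum_{S\subseteq U}f(S,U\setminus S)\,dU=\iint f(S,T)\,dS\,dT. \tag{4}$$
We write $U+x$ for $U\cup\{x\}$ and $U-x$ for $U\setminus\{x\}$.

### Proof of Lemma 1

Put $a^T=\prod_{x\in T}a(x)$ and $\alpha=\int a\,d\nu=\mathbb E[a(\omega)]$. Let $\mathbb E_{\mathcal A}$ denote expectation when $S$ has the law of $\omega$ given $\omega\in\mathcal A$.

*Step 1: a counting inequality.* Let $\operatorname{Max}(U)$ be the collection of sets that are maximal among the members of $\mathcal A$ contained in $U$. We claim that
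$$\sum_{S\in\operatorname{Max}(U)}a^{U\setminus S}\le1. \tag{5}$$
We use induction on $|U|$. If $U\in\mathcal A$, the sum is $1$. Otherwise take $R$ as in the hypothesis. Each $S\in\operatorname{Max}(U)$ omits some $x\in R$, and then $S\in\operatorname{Max}(U-x)$. The sum is therefore at most
$$\sum_{x\in R}a(x)\sum_{S\in\operatorname{Max}(U-x)}a^{(U-x)\setminus S}\le a(R)\le1 .$$
If $R=\emptyset$, the sum is empty. This also settles the case $U=\emptyset\notin\mathcal A$.

*Step 2: integration.* Let $\xi$ be a Poisson process with intensity $a\nu$, so that its law is $e^{-\alpha}a^T dT$. For $S\in\mathcal A$, let $g(S)=\mathbb P\big(S\in\operatorname{Max}(S\cup\xi)\big)$. Integrating (5) and using (4) gives
$$e^{\alpha}\int_{\mathcal A}g(S)\,dS\le e^{\nu(X)} .$$
Equivalently, $e^\alpha\,\mathbb P(\omega\in\mathcal A)\,\mathbb E_{\mathcal A}[g(S)]\le1$. By Jensen's inequality,
$$\alpha+\mathbb E_{\mathcal A}[\log g(S)]\le-\log\mathbb P(\omega\in\mathcal A). \tag{6}$$

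*Step 3: a lower bound on $g$.* Say that $U$ *covers* $S$ if both lie in $\mathcal A$, $S\subsetneq U$, and no member of $\mathcal A$ lies strictly between them. Fix $S\in\mathcal A$, and let $\mathcal T_S$ consist of the sets $T$ disjoint from $S$ for which $S\cup T$ covers $S$. We claim that
$$-\log g(S)\le\int_{\mathcal T_S}a^T\,dT. \tag{7}$$

Let $\mathcal D$ be the family of finite sets containing no member of $\mathcal T_S$. It contains $\emptyset$ and is closed under taking subsets. Let $\xi_z$ be Poisson with intensity $za\nu$, and put
$$f(z)=\mathbb P(\xi_z\in\mathcal D)=e^{-z\alpha}\int_{\mathcal D}z^{|T|}a^T\,dT>0 .$$
Then $f(0)=1$. Also $f(1)=g(S)$, because any member of $\mathcal A$ strictly containing $S$ contains a cover of $S$. Differentiating and using (4),
$$-f'(z)=\int\mathbb P(\xi_z\in\mathcal D,\ \xi_z+x\notin\mathcal D)\,a(x)\,\nu(dx).$$
On the event inside this integral, some $W\subseteq\xi_z$ satisfies $W+x\in\mathcal T_S$ and $\xi_z\setminus W\in\mathcal D$. By (4), the expected number of such sets $W$ is
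$$f(z)\int\mathbf 1\{W+x\in\mathcal T_S\}\,z^{|W|}a^W\,dW .$$
Integrating over $x$ and using (4) again gives
$$-\frac{f'(z)}{f(z)}\le\int_{\mathcal T_S}|T|\,z^{|T|-1}a^T\,dT .$$
Integrating over $z\in[0,1]$ proves (7).

*Step 4: counting covers from above.* If $U$ covers $S$, then $S\in\operatorname{Max}(U-x)$ for any $x\in U\setminus S$. Applying (5) to each $U-x$ gives
$$\sum_{S:\ U\text{ covers }S}a^{U\setminus S}\le\sum_{x\in U}a(x)=a(U).$$
By (4), it follows that
$$\int_{\mathcal A}\int_{\mathcal T_S}a^T\,dT\,dS\le\int_{\mathcal A}a(U)\,dU .$$
Together with (7), this yields $\mathbb E_{\mathcal A}[\log g(S)]\ge-\mathbb E_{\mathcal A}[a(S)]$. Substituting into (6) proves (2). ∎

### Proof of Theorem 1

(i) First let the rule be deterministic. Fix $t$, let $X=[0,t]\times M$, and let $\mathcal A$ be the family of histories on which $\tau>t$. We may assume $s_G(t)>0$.

Let $\nu_G$ be the responder's event intensity on $X$. For $z\in[0,1]$, let $\mathbb P_z$ be the Poisson law with intensity $\nu_z(dx)=\rho(x)^z\nu_G(dx)$. Put $h(z)=-\log\mathbb P_z(\mathcal A)$. With $dU$ built from $\nu_G$,
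$$h(z)=\nu_z(X)-\log\int_{\mathcal A}\prod_{x\in U}\rho(x)^z\,dU .$$
The function $a(x)=\log\rho(x)/\log K$ takes values in $[0,1]$. Since the rule has strength at most $K$, the hypothesis of Lemma 1 holds. Differentiating and applying the lemma with intensity $\nu_z$,
$$h'(z)=\log K\,\big(\mathbb E_z[a(\omega)]-\mathbb E_z[a(\omega)\mid\mathcal A]\big)\le h(z)\log K .$$
Hence $K^{-z}h(z)$ is nonincreasing, so $h(1)\le Kh(0)$. This is $s_B(t)\ge s_G(t)^K$. The inequality passes to randomized rules because $y\mapsto y^K$ is convex.

Now let $\zeta$ be exponential with mean one, so that $x_\theta=\mathbb E\,s_\theta(\zeta/r_\theta)$. Since $s_G$ is nonincreasing and $r_G\le r_B$,
$$x_G^K\le\big(\mathbb E\,s_G(\zeta/r_B)\big)^K\le\mathbb E\big[s_G(\zeta/r_B)^K\big]\le x_B .$$

(ii) Use only a grade $m$ with $\rho(m)=\rho$. Let $\pi_\theta(w)$ be the probability of at least $k$ such events in a period of length $w$. As $w\to0$,
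$$\pi_\theta(w)\sim(\lambda_\theta(m)w)^k/k!,\qquad \pi_B(w)/\pi_G(w)\to\rho^k. \tag{8}$$
Observe $n=\lceil\log(1/y)/\pi_G(w)\rceil$ consecutive periods. Stop as soon as one period contains $k$ such events, and otherwise continue forever. This is a $k$-event rule. For $t\ge nw$ we have $s_\theta(t)=(1-\pi_\theta(w))^n$. As $w\to0$, these values tend to $y$ and $y^{\rho^k}$. ∎

### Proof of Theorem 2

Let $K=\rho^k$.

(i) By (1) and (3), $\Gamma\le x_G-cx_G^K\le\Phi(K,c)$. For $y\in[0,1]$ we have $1-y\ge(1-y^K)/K$, so
$$1-y+cy^K\ge(1-y^K)/K+cy^K\ge\min\{1/K,c\}.$$

(ii) If $cK\le1$, part (i) gives $\Gamma\le1-c$. If $cK>1$, take the grade $m$ used in (8). Stop at time $w$ if at least $k$ events of that grade have occurred, and otherwise never stop. Then
$$\Gamma-(1-c)=c\,e^{-r_Bw}\pi_B(w)-e^{-r_Gw}\pi_G(w),$$
which is positive for small $w$ by (8).

(iii) For a fixed rule, $x_\theta\to\mathbb P_\theta(\tau=\infty)$ as $r_\theta\to0$. The first claim now follows from part (i) and Theorem 1(ii).

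For the second claim, stop at time $t$ if the number of grade-$m$ events exceeds $t(\lambda_G(m)+\lambda_B(m))/2$, and otherwise never stop. As $t\to\infty$, the probability of never stopping tends to $1$ for responders and to $0$ for non-responders. ∎

### Proof of Theorem 3

Put $L=\log(1/r)$. Fix $t>0$, let $\ell=tL$, and let $N$ be the number of events in $[0,\ell]$. Write $(n)_j=n(n-1)\cdots(n-j+1)$.

Call $n$ *typical* if $|n-\lambda_B\ell|\le\ell^{2/3}$. Under $B$, $N$ is typical with probability tending to one. Let
$$k'=\min\{k,\lfloor(\lambda_B-\lambda_G)\ell\rfloor\}.$$
A Riemann sum gives, uniformly over typical $n$,
$$\frac{(\lambda_G\ell)^{k'}}{(n)_{k'}}=r^{E(\kappa,t)+o(1)}. \tag{9}$$

*Lower bound.* Fix $\delta\in(0,1)$ and a $k$-event rule. If $\mathbb P_B(\tau\le\ell)<\delta$, then
$$c\,x_B\ge c(1-\delta)(1-e^{-r\ell})=(1-\delta-o(1))\,c\,t\,rL .$$

Suppose instead that $\mathbb P_B(\tau\le\ell)\ge\delta$. Given $N=n$, the event times are independent and uniform under both types. Hence $b_n=\mathbb P(\tau\le\ell\mid N=n)$ does not depend on the type. For small $r$, some typical $n$ has $b_n\ge\delta/2$. There are two cases.

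If $\kappa\ge(\lambda_B-\lambda_G)t$, then $E(\kappa,t)=tI$, and Stirling's formula gives
$$\mathbb P_G(\tau\le\ell)\ge b_n\,\mathbb P_G(N=n)\ge r^{tI+o(1)}. \tag{10}$$
This estimate does not use the $k$-event property.

If $\kappa<(\lambda_B-\lambda_G)t$, then for small $r$ we have $k'=k$ and $j:=k+\lfloor\lambda_G\ell\rfloor\le n$. A uniformly chosen $j$-subset of an $n$-point history contains a given set of at most $k$ of its points with probability at least $(j)_k/(n)_k$. Applying this to a justifying set gives $b_j\ge b_n(j)_k/(n)_k$. Therefore
$$\mathbb P_G(\tau\le\ell)\ge b_j\,\mathbb P_G(N=j)\ge\frac\delta2\,\frac{(\lambda_G\ell)^k}{(n)_k}\,\mathbb P_G(N=\lfloor\lambda_G\ell\rfloor)=r^{E(\kappa,t)+o(1)} .$$
Here we used (9), the identity $(j)_k\,\mathbb P_G(N=j)=(\lambda_G\ell)^k\,\mathbb P_G(N=j-k)$, and the fact that the last probability is of order $\ell^{-1/2}$.

In both cases $1-x_G\ge e^{-r\ell}\,\mathbb P_G(\tau\le\ell)$. All estimates are uniform over rules, so
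$$\mathcal R_k\ge\min\big\{r^{E(\kappa,t)+o(1)},\ (1-\delta-o(1))\,c\,t\,rL\big\}. \tag{11}$$
By (10), the same bound holds for $\mathcal R_\infty$ with $tI$ in place of $E(\kappa,t)$.

*Upper bound.* Let $n$ be the smallest typical integer. Divide $[0,\ell]$ into $\lceil\ell^3\rceil$ equal cells. Draw a list by including each set of $k'$ cells independently with probability $\beta=L/\binom n{k'}$, which is below one for small $r$. Stop at time $\ell$ if every cell of some listed set contains an event.

Under $B$, with probability tending to one, there are at least $n$ events and they lie in distinct cells. In that case the list fails to trigger with probability at most $(1-\beta)^{\binom n{k'}}\le e^{-L}$. So a non-responder passes this test with probability $\varepsilon=o(1)$.

Under $G$, a union bound and (9) show that the probability of stopping is at most
$$\beta\,\mathbb E_G\binom N{k'}=L\,\frac{(\lambda_G\ell)^{k'}}{(n)_{k'}}=r^{E(\kappa,t)+o(1)} .$$

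Repeat the test, with independent lists, on $\lceil L\rceil$ consecutive periods of length $\ell$. Continue forever if all tests are passed. This is a $k$-event rule, and it satisfies
$$1-x_G\le\lceil L\rceil\,r^{E(\kappa,t)+o(1)},\qquad x_B\le\frac{r\ell}{1-\varepsilon}+\varepsilon^{\lceil L\rceil}.$$
Since $\varepsilon^{\lceil L\rceil}\le r$ for small $r$,
$$\mathcal R_k\le r^{E(\kappa,t)+o(1)}+(1+o(1))\,c\,t\,rL. \tag{12}$$

*Conclusion.* If $\kappa\le\kappa_1$, then $E(\kappa,t)<1$ for every $t$, and $E(\kappa,t)\to\kappa\log\rho$ as $t\to\infty$. Part 1 follows from (12) and Theorem 2(i).

If $\kappa>\kappa_1$, let $t\uparrow t(\kappa)$ and $\delta\downarrow0$ in (11), and let $t\downarrow t(\kappa)$ in (12). This gives $\mathcal R_k\sim c\,t(\kappa)\,rL$. Moreover $t(\kappa)=1/I$ for $\kappa\ge\kappa_2$, and $t(\kappa)>1/I$ for $\kappa<\kappa_2$.

Finally, let $t\uparrow1/I$ in the version of (11) for $\mathcal R_\infty$, and use the upper bound for $\kappa=\kappa_2$. This gives $\mathcal R_\infty\sim crL/I$, and parts 2 and 3 follow. ∎

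### Proof of Theorem 4

Rescale $[0,t]$ to $[0,1]$, and let $\mathcal A$ be the family of histories on which $\tau>t$. It is closed under taking subsets. With $dS$ built from Lebesgue measure, put $Z(u)=\int_{\mathcal A}u^{|S|}dS$, so that $s_\theta(t)=e^{-\lambda_\theta t}Z(\lambda_\theta t)$.

Let $S$ have law $u^{|S|}\mathbf 1_{\mathcal A}(S)\,dS/Z(u)$, and put $n(u)=\mathbb E|S|$. Then $n=uZ'/Z$ and $\operatorname{Var}|S|=un'$. The hypothesis gives $Z(\lambda_Gt)>1$, so $n(u)>0$ for all $u>0$.

Let $F(S)=\{x:S+x\in\mathcal A\}$, and let $v(S)$ be its measure. By (4),
$$\mathbb E\sum_{y\in S}\phi(y,S-y)=u\,\mathbb E\int_{F(S)}\phi(y,S)\,dy .$$
Put $Y=|S|-uv(S)$. The choices $\phi=1$ and $\phi(y,S)=|S|$ give $\mathbb EY=0$ and $\mathbb E[|S|Y]=n$. The choice $\phi(y,S)=v(S)$ gives
$$-\mathbb E[v(S)Y]=\mathbb E\sum_{y\in S}\big(v(S-y)-v(S)\big)\le\mathbb E[1-v(S)]=1-n/u .$$
To see the inequality, note that $x\in F(S-y)\setminus F(S)$ forces $y$ to be the only point of $S$ with $\{x,y\}\notin\mathcal A$. These sets are therefore disjoint for different $y$, and they lie outside $F(S)$.

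It follows that $\mathbb EY^2=\mathbb E[|S|Y]-u\,\mathbb E[v(S)Y]\le u$. By the Cauchy–Schwarz inequality,
$$n^2=\operatorname{Cov}(|S|,Y)^2\le u\operatorname{Var}|S|=u^2n' .$$
Hence $1/n(u)-1/u$ is nonincreasing.

Let $d(u)=\log Z(u)-q\log(1+u/q)$. Then $d(0)=0$, and $d'(u)$ has the same sign as the nondecreasing function $1/q+1/u-1/n(u)$. Since $d(\lambda_Gt)\ge0$, the derivative is nonnegative at some point of $(0,\lambda_Gt)$, and hence at all later points. Thus $d(\lambda_Bt)\ge0$, which is the claim.

For the rule with $q$ equal periods, independence gives $s_\theta(t)=\big[e^{-\lambda_\theta t/q}(1+\lambda_\theta t/q)\big]^q=\psi_q(\lambda_\theta t)$. ∎

### Proof of Corollary 1

Take disjoint intervals of Poisson mass $w_i=-\log(1-p_i)$. The set of occupied intervals has the law of $S$. Let $\mathcal A$ consist of the configurations for which this set lies in $\mathcal F$.

If $U\notin\mathcal A$, choose a violated clause. Let $R$ contain one point of $U$ from the interval of each negated variable of that clause. Every $W$ between $R$ and $U$ violates the same clause, so Lemma 1 applies with $a\equiv1/k$.

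Given $\mathcal A$, the expected number of points in interval $i$ is $\mathbb P(i\in S\mid S\in\mathcal F)\,w_i/p_i$. Substituting this into (2) gives the inequality.

Now let $\mathcal F$ be union-closed and let $U\notin\mathcal F$. If no member of $\mathcal F$ is contained in $U$, use the clause $\bigvee_{j\notin U}z_j$. Otherwise the union of the members contained in $U$ is itself a member, so it omits some $i\in U$. In that case use the clause $\neg z_i\vee\bigvee_{j\notin U}z_j$. The chosen clause fails at $U$ and holds on all of $\mathcal F$, so these clauses together define $\mathcal F$. ∎
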